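\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ca}{\mathcal{A}}
\newcommand{\cd}{\mathcal{D}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\ce}{\mathcal{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
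\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\trap}{trap}

\title{Computational Complexity of Learning Neural Networks with Queries:\\ Smoothness and Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner that may evaluate a neural network at inputs of its choice can learn every one-hidden-layer ReLU network under the Gaussian distribution, as well as many generic networks with two hidden layers. We determine the depth at which such queries stop being enough. We show that depth-$3$ ReLU networks are hard to learn under the Gaussian distribution even with exact, adaptive label queries, and even after random noise is added to all parameters. This extends the smoothed lower bound of Daniely, Srebro and Vardi from random examples to queries. For worst-case parameters, hardness holds also without an activation in the output neuron. These results assume that Goldreich's generator is secure on expanders; at depth $4$, any local pseudorandom generator with polynomial stretch suffices. In the other direction, we give a polynomial-time query algorithm for all depth-$2$ networks, with or without an output activation, under product distributions. It also learns depth-$2$ threshold circuits with polynomial weights from membership queries under the uniform distribution.
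\end{abstract}

\section{Introduction}

Neural networks are hard to learn in the worst case, and much work has asked which relaxations of the problem make it tractable. Three relaxations are standard. One can assume that the inputs are Gaussian. One can assume that the weights are generic, for example by adding random noise to them. Finally, one can let the learner query the network at inputs of its choice. The last of these is the setting of \emph{model extraction}, where an attacker tries to copy a network through its prediction interface.

For depth-$2$ networks with a linear output, the first relaxation suffices when combined with either of the others \cite{ATV21,CKM21}. Daniely, Srebro and Vardi \cite{DSV23} showed that the first two together do not suffice at depth $3$. For queries the picture has been more optimistic. A rich class of generic depth-$3$ networks can be extracted in polynomial time \cite{DG23}, and practical attacks recover deeper ones \cite{CJM20,CCH24}. The known lower bound for queries under the Gaussian distribution \cite{CGKM22} needs a larger constant depth and worst-case weights. This leaves the following question:
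\begin{quote}
\emph{Can ReLU networks of depth $3$ be learned efficiently if we grant all three relaxations at once: Gaussian inputs, smoothed parameters, and label queries?}
\end{quote}
We show that they cannot.\footnote{As in \cite{DSV23}, the output neuron has a ReLU activation unless we say otherwise.} The learner may query anywhere in $\R^d$, and may even be given all parameters except the incoming weights of a constant number of neurons. For worst-case parameters we prove hardness also with a linear output, so the algorithm of \cite{CKM21} has no extension to two hidden layers. Our assumption is that Goldreich's local pseudorandom generator (PRG) is secure on expanding hypergraphs.

To locate the threshold exactly, one case remains. Depth-$2$ networks with an output activation are not covered by \cite{CKM21}. From random examples they are hard under a product distribution, even with smoothed parameters and inputs \cite{DSV23}. We therefore ask:
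\begin{quote}
\emph{Do label queries suffice for learning all depth-$2$ networks, including those with an output activation?}
\end{quote}
They do, under the Gaussian distribution and under every other product distribution with polynomially bounded fourth moments. No non-degeneracy is needed. Thus, with queries and Gaussian inputs, depth $2$ is easy and depth $3$ is hard, whether or not the output neuron has an activation.

\subsection*{Related work}

\paragraph{Hardness of learning neural networks.}
Daniely and Vardi \cite{DV21} used local PRGs to prove hardness at depth $3$ from random Gaussian examples, and \cite{DSV23} made the reduction tolerate parameter noise. We borrow two ideas from these works. A local predicate is written as a DNF over one-hot vectors, and the neurons that depend on the seed are inactive whenever the output is nonzero. Their hard networks, however, can be learned with queries before perturbation (Corollary~\ref{cor:easy}), so we need a different construction. Chen, Gollakota, Klivans and Meka \cite{CGKM22} removed the output activation by a cancellation argument, which inspired the one in Appendix~\ref{app:linear}. Their query lower bound simulates a pseudorandom function layer by layer. It is not clear how to smooth such a simulation, since perturbed weights can carry the values of active secret neurons to the output. Smoothed hardness of a different problem, exact verification, appears in \cite{Sol26}.

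\paragraph{Shallow pseudorandom functions.}
Applebaum and Raykov \cite{AR16} obtained pseudorandom functions by mapping inputs to the hyperedges of a succinct expander. Boneh et al.\ \cite{BIPSW18} studied functions that are pseudorandom on publicly encoded inputs. We follow both ideas, but we cannot afford a layer that computes the hyperedge from a discretized input. Our main new step is an expander whose hyperedges are read directly from a Gaussian vector by one ReLU layer. It uses tabulation hashing with derived characters, in the style of \cite{TZ12}.

\paragraph{Learning neural networks in polynomial time.}
From random Gaussian examples, one-hidden-layer networks with a linear output are learnable if they are non-degenerate or smoothed \cite{ATV21}, and so are positive combinations of ReLUs \cite{DDWZ26,Zhe26}. With queries, \cite{CKM21} handles arbitrary weights. On the hypercube, membership queries give polynomial time for DNFs and majorities of parities under the uniform distribution \cite{Jac97}, and time $(dm/\epsilon)^{O(m)}$ for functions of $m$ halfspaces \cite{GKM12}. We are not aware of an earlier polynomial-time algorithm for majorities of majorities. Our algorithm follows Jackson's plan of combining a correlation search with boosting. The search is a classical query version of the sequential truncation used for tensor trains and matrix product states \cite{Ose11,CPF10}, in particular of its agnostic form in \cite{BBK25}. The boosting step uses the monotone-link inequality behind GLMtron \cite{KKKS11}.

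\section{Preliminaries}

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$ and $[t]_+=\max\{0,t\}$, and $\one[\cdot]$ is an indicator. For $I\subseteq\R$, let $\dist(t,I)=\inf_{a\in I}|t-a|$. We often use the trapezoid
\[
\trap(t)=4\left([t+\tfrac12]_+-[t+\tfrac14]_+-[t-\tfrac14]_++[t-\tfrac12]_+\right).
\]
It takes values in $[0,1]$, equals $1$ for $|t|\le\frac14$, and vanishes for $|t|\ge\frac12$.

\subsection{Local pseudorandom generators}

A $k$-uniform hypergraph $G$ on $[n]$ is a list $(S_y)_{y\in Y}$ of ordered $k$-tuples of distinct vertices. It is \emph{$(t,\alpha)$-expanding} if for every $T\subseteq Y$ with $|T|\le t$, the hyperedges indexed by $T$ cover at least $\alpha k|T|$ vertices. For a predicate $P:\{0,1\}^k\to\{0,1\}$, Goldreich's generator \cite{Gol00} maps a seed $\bs\in\{0,1\}^n$ to
\[
f_{P,G}(\bs)=\big(P(\bs_{S_y})\big)_{y\in Y},
\]
where $\bs_S$ lists the bits of $\bs$ at the positions $S$. A sequence of maps, one for each seed length $n$, is an \emph{$\varepsilon$-PRG} if every family of polynomial-size circuits distinguishes the image of a uniform seed from a uniform string with advantage at most $\varepsilon$, for all large $n$.

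\begin{assumption}\label{ass:exp}
For every $\lambda>1$ there are an integer $k$, a predicate $P:\{0,1\}^k\to\{0,1\}$, and $\alpha,\gamma\in(0,1)$ with $(1-\alpha)(1-\gamma)k\ge\lambda$, for which the following holds. If $G_n$ is any sequence of $k$-uniform $(n^\gamma,\alpha)$-expanding hypergraphs on $[n]$ with at most $n^\lambda$ hyperedges, then $f_{P,G_n}$ is a $\frac13$-PRG.
\end{assumption}

This is a constant-locality, polynomial-stretch form of the expander-based PRG assumption studied in \cite{AR16,AL18,AK19}. The usual candidate takes $\alpha=0.9$, $\gamma=0.99$, and the XOR-MAJ predicate with $k$ large. The inequality on $k$ ensures that random hypergraphs are expanding, so the statement is not vacuous. The assumption is stronger than that of \cite{DSV23}, which concerns only random hypergraphs. See \cite{OST19} for an attack at quasi-polynomial stretch, and for conditional attacks at polynomial stretch. At depth $4$ we use instead the following generic assumption, familiar from \cite{IKOS08,JLS21}.

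\begin{assumption}\label{ass:nc0}
For some $\delta>0$ there is a PRG from $n$ bits to at least $n^{1+\delta}$ bits, with negligible advantage against polynomial-size circuits, in which every output bit depends on $O(1)$ seed bits.
\end{assumption}

\subsection{Neural networks}

A depth-$L$ network is a composition of $L$ maps $\br\mapsto[W\br+\bb]_+$, with the ReLU applied coordinatewise. It has a \emph{linear output} if the last ReLU is omitted. In both cases, depth $3$ means two hidden layers. The vector $\btheta\in\R^p$ collects all weights and biases, including those equal to zero, and $N_\btheta$ is the function computed. We call $\btheta$ \emph{$B$-bounded} if $\|\btheta\|_\infty\le B$.

\subsection{Learning with queries and the smoothed-analysis framework}

A \emph{label query} to $f:\R^d\to\R$ returns $f(\bx)$ at a point $\bx$ chosen by the learner. Queries may be adaptive. The learner is told the architecture and the numerical bounds below. Its hypothesis may have any form, but must be computable within the learner's time bound and without further queries.\footnote{We suppress the routine truncation of real numbers to polynomially many bits. Our simulations of the oracle are exact identities, so they can supply as many digits as the learner requests.}

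\begin{definition}[Learning with queries]\label{def:query}
An algorithm learns a class of networks with queries under $\cd$ if, for every $B$-bounded $N_\btheta$ in the class and every $\epsilon>0$, given samples from $\cd$ and label queries to $N_\btheta$, it outputs with probability at least $\frac34$ a hypothesis $h$ with $\E_{\bx\sim\cd}(h(\bx)-N_\btheta(\bx))^2\le\epsilon$. It is efficient if its running time is $\poly(d,p,B,1/\epsilon)$.
\end{definition}

\begin{definition}[Learning with queries and smoothed parameters]\label{def:smooth}
An adversary picks a $B$-bounded $\btheta$ and $\tau,\epsilon>0$. The target is $N_{\btheta+\bxi}$, where $\bxi\sim\mathcal N(\mathbf 0,\tau^2I_p)$ is drawn once. The access and the goal are as in Definition~\ref{def:query}, with the probability taken also over $\bxi$. The learner is efficient if its running time is $\poly(d,p,B,1/\epsilon,1/\tau)$.
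\end{definition}

Definition~\ref{def:smooth} is the model of \cite{DSV23}, with label queries added.

\section{Results}

Our main result is that queries and smoothing together do not make depth $3$ tractable.

\begin{theorem}\label{thm:main}
If Assumption~\ref{ass:exp} holds, then depth-$3$ networks with smoothed parameters cannot be learned efficiently with queries under the standard Gaussian distribution.
\end{theorem}

The proof is in Section~\ref{sec:proof}. Since perturbed matrices are well conditioned, it has the following consequence (Appendix~\ref{app:cor}).

\begin{corollary}\label{cor:nondeg}
If Assumption~\ref{ass:exp} holds, then depth-$3$ networks cannot be learned efficiently with queries under the standard Gaussian distribution on $\R^d$, even when both hidden layers have width $d$ and every weight matrix has smallest singular value at least $1/\poly(d)$.
\end{corollary}

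For worst-case parameters the output activation can be dropped (Appendix~\ref{app:linear}). With one more layer, expanders can be avoided (Appendix~\ref{app:four}).

\begin{theorem}\label{thm:linear}
If Assumption~\ref{ass:exp} holds, then depth-$3$ networks with a linear output cannot be learned efficiently with queries under the standard Gaussian distribution.
\end{theorem}

\begin{theorem}\label{thm:four}
If Assumption~\ref{ass:nc0} holds, then depth-$4$ networks with smoothed parameters cannot be learned efficiently with queries under the standard Gaussian distribution.
\end{theorem}

We turn to the matching upper bound, which is unconditional. It applies to all functions of the form
\begin{equation}\label{eq:form}
f(\bx)=\phi\Bigg(\sum_{j=1}^m\psi_j\Big(\sum_{i=1}^d\chi_{j,i}(x_i)\Big)\Bigg).
\end{equation}

\begin{theorem}\label{thm:alg}
Let $B\ge1$, and let $\cd$ be a product distribution on $\R^d$ with $\E x_i^4\le B^4$ for all $i$. Let $f$ be as in \eqref{eq:form}, where $\phi$ is known, nondecreasing and $1$-Lipschitz, the functions $\psi_j,\chi_{j,i}$ are unknown and $B$-Lipschitz, and all these functions have absolute value at most $B$ at $0$. Given samples from $\cd$ and label queries to $f$, one can find in time $\poly(d,m,B,1/\epsilon)$, with probability at least $\frac34$, a hypothesis $h$ with $\E_\cd(h-f)^2\le\epsilon$.
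\end{theorem}

\begin{corollary}\label{cor:easy}
Under such distributions, the following can be learned efficiently with queries:
\begin{enumerate}[label=(\alph*)]
\item depth-$2$ networks, with or without an output activation;
\item depth-$3$ networks in which every first-layer neuron reads a single input coordinate;
\item when $\cd$ is supported on $\{0,1\}^d$, polynomial-size depth-$2$ threshold circuits with polynomially bounded integer weights, using queries in $\{0,1\}^d$ only.
\end{enumerate}
\end{corollary}

Both are proved in Appendix~\ref{app:alg}. By (a), the depth in Theorems~\ref{thm:main} and~\ref{thm:linear} is optimal, and the depth-$2$ lower bound of \cite{DSV23} does not survive queries. Class (b) contains the unperturbed depth-$3$ networks of \cite{DSV23}. Class (c) contains intersections of polynomially many halfspaces with polynomial weights.

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

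In \cite{DSV23}, the input encodes an arbitrary $k$-tuple $S$, and the network reveals $P(\bs_S)$. A learner with queries can change one member of $S$ at a time and read off the seed. We must therefore restrict the network to the hyperedges of an expander. This expander must have far more hyperedges than the network has parameters, and yet a Gaussian input must encode one of them with noticeable probability.

We achieve this as follows. A constant number $c$ of input coordinates specify a point $y$ of a grid $[q]^c$. The $j$-th member of its hyperedge is a table lookup at the value of a linear form $\ell_j(y)$, which one ReLU layer can read. The full grid does not expand, because of its additive structure. We show that it does expand once we keep only a $1/q$ fraction of its points, chosen by a sum of further lookups. The resulting network has size $q^{O(1)}$, with an exponent independent of $c$, and holds about $q^{c-1}$ pseudorandom bits.

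The next definition lists what the reduction needs. A \emph{test} is a pair $(\brho,I)$, with $\brho\in\Z^D$ and $I\subset\Z$ finite and nonempty. A vector $\bz$ \emph{passes} it if $\ip{\brho,\bz}\in I$.

\begin{definition}\label{def:enc}
Let $G=(S_y)_{y\in Y}$ be a $k$-uniform hypergraph. An \emph{$(M,\kappa)$-encoder} for $G$, of depth $L$ and input dimension $c$, consists of distinct codewords $\bz^y\in\{0,1\}^D$ and axis-parallel boxes $X_y\subseteq[0,2]^c$ for $y\in Y$, a list of tests, a multi-output depth-$L$ network $\br(\cdot)$ on $\R^c$, and a matrix $C$, such that:
\begin{enumerate}[label=(E\arabic*)]
\item\label{e:test} A vector in $\{0,1\}^D$ passes all the tests if and only if it is a codeword.
\item\label{e:read} There are disjoint sets $J_1,\dots,J_k\subseteq[D]$, and a vertex $H(i)$ for each $i\in\bigcup_jJ_j$, with the following property. Each $\bz^y$ has exactly one nonzero coordinate $i$ in $J_j$, and $H(i)$ is the $j$-th member of $S_y$.
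\item\label{e:net} For $\bx\in X_y$ we have $C\br(\bx)=\bz^y$ and $\|\br(\bx)\|_1\le M$.
\item\label{e:mass} Each $X_y$ has Gaussian measure at most $M^{-\kappa}$, and their union has measure at least $1/M$.
\item\label{e:size} The dimension $D$, the widths of the network and the number of tests are at most $M$. All numbers in the network, in $C$ and in the tests have absolute value at most $M$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:enc}
Let $c\ge2$ and $k$ be integers, and let $\alpha,\gamma\in(0,1)$ satisfy $(1-\alpha)(1-\gamma)k\ge8c^3$. For all large $n$ there is a $k$-uniform $(n^\gamma,\alpha)$-expanding hypergraph on $[n]$, with at most $n^{c^3}$ hyperedges, that has an $(n^{4c^2},c/4)$-encoder of depth $1$ and input dimension $c$.
\end{lemma}

\begin{proposition}\label{prop:red}
Let $L\in\{1,2\}$, and suppose that $\cl$ efficiently learns depth-$(L+2)$ networks with queries and smoothed parameters under the standard Gaussian distribution. There is an integer $\kappa\ge1$, depending only on $\cl$, with the following property. Fix $k$, $c$ and $P:\{0,1\}^k\to\{0,1\}$. Take any sequence of $k$-uniform hypergraphs $G$ that have $(M,\kappa)$-encoders of depth $L$ and input dimension $c$, where $M\to\infty$ and $|Y|\le\poly(M)$. Then some randomized circuit $\ca$ of size $\poly(M)$ accepts every string in the image of $f_{P,G}$ with probability at least $\frac34-o(1)$, and accepts a uniform string with probability at most $\frac14+o(1)$.
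\end{proposition}

These two statements imply the theorem. Given a learner for depth $3$, take $\kappa$ from Proposition~\ref{prop:red} and set $c=4\kappa$. Take $k,P,\alpha,\gamma$ from Assumption~\ref{ass:exp} with $\lambda=8c^3$. On the hypergraphs of Lemma~\ref{lem:enc}, the circuit $\ca$ has size $\poly(n)$ and advantage at least $\frac12-o(1)$. Fixing its randomness gives a contradiction.

We prove Lemma~\ref{lem:enc} in Appendix~\ref{app:lemmas}, and Proposition~\ref{prop:red} in the rest of this section. Throughout, $M$ is large compared to $k$ and $c$.

\subsection{Defining the target network for $\cl$}

Fix a seed $\bs$ and let $d=M^3$. The first $L$ layers of the target $\tilde N:\R^d\to\R$ apply the encoder's network to the first $c$ input coordinates. We pad every hidden layer to width $d$ with neurons whose parameters are zero, and pad $C$ with zero columns.

After the perturbation, a learner that queries far from the origin may be able to control the first-layer neurons one by one. We therefore design the last two layers to be safe on \emph{every} input $\br\in\R^d_{\ge0}$. Define the penalty
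\[
\pen(\br)=\Big[\sum_{i=1}^d r_i-M\Big]_++\sum_{i=1}^D\dist\big((C\br)_i,\{0,1\}\big)+\sum_{\text{tests }(\brho,I)}\dist\big(\ip{\brho,C\br},I\big).
\]
For $I=\{a_1<\dots<a_t\}$ we have
\[
\dist(v,I)=[a_1-v]_++[v-a_1]_++2\sum_{i=2}^t\Big([v-a_i]_+-\big[v-\tfrac{a_{i-1}+a_i}2\big]_+\Big).
\]
Hence $\pen$ is a linear combination of $O(M^2)$ ReLUs of affine functions of $\br$. For each $\bb\in P^{-1}(1)$, let
\[
t_\bb(\br)=2-3\sum_{j=1}^k\ \sum_{i\in J_j:\ s_{H(i)}\ne b_j}(C\br)_i .
\]
Suppose that $C\br=\bz^y$. By \ref{e:read}, $t_\bb(\br)=2$ if $\bs_{S_y}=\bb$, and $t_\bb(\br)\le-1$ otherwise.

The last two layers of $\tilde N$ compute
\[
\br\mapsto\Big[u(\br)-\sum_{\bb\in P^{-1}(1)}[t_\bb(\br)]_+\Big]_+,
\qquad\text{where}\qquad u(\br)=1-100M\pen(\br).
\]
The network has depth $L+2$ and $p=O(M^6)$ parameters, and it is $B$-bounded for $B=M^3$. The seed affects only the incoming weights of the at most $2^k$ neurons $[t_\bb]_+$.

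\subsection{Defining the noise magnitude $\tau$ and analyzing the perturbed network}

Let $\zeta=M^{-A_0}$, where $A_0$ is a large absolute constant, and set $\tau=\zeta/M$. Let $\ce$ be the event that $\|\bxi\|_\infty\le\zeta$. It has probability at least $1-2pe^{-M^2/2}=1-o(1)$. Marking perturbed quantities with hats, the perturbed network is
\[
\hat N(\bx)=\Big[\hat u(\hat\br(\bx))-\sum_{\bb\in P^{-1}(1)}\hat a_\bb\,[\hat t_\bb(\hat\br(\bx))]_+\Big]_+ .
\]
Here $\hat u$ collects the output bias and the contributions of the penalty and padding neurons. The functions $\hat u$ and $\hat\br$ depend on $\bxi$ but not on $\bs$. Define $U(\bx)=[\hat u(\hat\br(\bx))]_+$ and $X_y^*=X_y\times[-M,M]^{d-c}$.

\begin{lemma}\label{lem:exact}
On the event $\ce$, the following hold.
\begin{enumerate}[label=(P\arabic*)]
\item\label{p:dec} If $U(\bx)>0$, then the Boolean vector nearest to $C\hat\br(\bx)$ is a codeword. We denote its index by $y(\bx)$.
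\item\label{p:id} If $U(\bx)=0$ then $\hat N(\bx)=0$. Otherwise, $\hat N(\bx)=U(\bx)\big(1-P(\bs_{S_{y(\bx)}})\big)$.
\item\label{p:cell} If $\bx\in X_y^*$, then $U(\bx)\ge0.9$ and $y(\bx)=y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\br\in\R^d_{\ge0}$. The input to each neuron of the last hidden layer has magnitude at most $B(1+\|\br\|_1)$, and the perturbation changes it by at most $\zeta(1+\|\br\|_1)$. So $u(\br)$ and each $t_\bb(\br)$ change by at most $4dB\zeta(1+\|\br\|_1)$. The first term of the penalty gives $\|\br\|_1\le M+\pen(\br)$. For $A_0$ large enough we conclude that
\begin{equation}\label{eq:pert}
|\hat u(\br)-u(\br)|,\ |\hat t_\bb(\br)-t_\bb(\br)|\ \le\ 0.01\,(1+\pen(\br))\qquad\text{for all }\br\in\R^d_{\ge0}.
\end{equation}
In particular, $\hat u(\br)\le1.01$. Also, $\hat a_\bb\ge0.9$ for every $\bb$.

Now let $\br=\hat\br(\bx)$. If $\hat u(\br)\le0$, then $\hat N(\bx)=0$, since the remaining neurons can only lower the output. Suppose that $\hat u(\br)>0$. Then \eqref{eq:pert} gives $\pen(\br)<1/(50M)$. The Boolean vector $\bz$ nearest to $C\br$ satisfies $\|C\br-\bz\|_1\le\pen(\br)$. For each test we get
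\[
\dist(\ip{\brho,\bz},I)\le(M+1)\pen(\br)<1 .
\]
This distance is an integer, so it is zero. By \ref{e:test}, $\bz=\bz^y$ for some $y$, which proves \ref{p:dec}.

Replacing $C\br$ by $\bz^y$ in the formula for $t_\bb$ changes it by at most $3\pen(\br)$. Together with \eqref{eq:pert}, this shows that $\hat t_\bb(\br)\ge1.9$ if $\bs_{S_y}=\bb$, and $\hat t_\bb(\br)\le-0.9$ otherwise. If $P(\bs_{S_y})=0$, all these neurons are inactive, and $\hat N(\bx)=U(\bx)$. If $P(\bs_{S_y})=1$, one of them subtracts at least $0.9\cdot1.9>1.01$, and $\hat N(\bx)=0$. This proves \ref{p:id}.

Finally, let $\bx\in X_y^*$. By \ref{e:test} and \ref{e:net}, $\pen(\br(\bx))=0$. All widths, parameters and input coordinates are at most $M^3$ in magnitude, and $L\le2$. Hence $\|\hat\br(\bx)-\br(\bx)\|_1\le\zeta M^{O(1)}$, and both $\pen$ and $\br\mapsto C\br$ are $M^{O(1)}$-Lipschitz, with absolute constants in the exponents. For $A_0$ large enough, $\pen(\hat\br(\bx))\le10^{-4}/M$ and $C\hat\br(\bx)$ rounds to $\bz^y$. Now \eqref{eq:pert} gives \ref{p:cell}.
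\end{proof}

\subsection{Stating the algorithm $\ca$}\label{sec:state}

Set $\epsilon=M^{-2}$. The quantities $d,p,B,1/\epsilon,1/\tau$ are bounded by absolute powers of $M$. So $\cl$ and its hypothesis run in time $M^A$, for an integer $A$ that depends only on $\cl$. We set $\kappa=A+2$.

The encoder is built into $\ca$. On input $\bo\in\{0,1\}^Y$, it proceeds as follows.
\begin{enumerate}
\item Draw $\bxi$, and reject if $\ce$ fails. Define
\[
F_\bo(\bx)=\begin{cases}U(\bx)\,(1-o_{y(\bx)})&\text{if }U(\bx)>0,\\0&\text{otherwise.}\end{cases}
\]
\item Run $\cl$, answering its queries with $F_\bo$, to obtain a hypothesis $h$.
\item Draw two independent points from the Gaussian distribution conditioned on $X^*=\bigcup_yX_y^*$. Accept if $|h(\bx)-F_\bo(\bx)|<0.4$ at both points.
\end{enumerate}
It also rejects if $\cl$ or $h$ exceeds its time bound. Computing $F_\bo$ does not require the seed. The set $X^*$ is a disjoint union of $\poly(M)$ known boxes, so it can be sampled efficiently. Thus $\ca$ has size $\poly(M)$.

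\subsection{Analyzing the algorithm $\ca$}\label{sec:analyze}

Suppose first that $\bo=f_{P,G}(\bs)$. On $\ce$, Property~\ref{p:id} says that $F_\bo=\hat N$ on all of $\R^d$. So with probability at least $\frac34-o(1)$, the event $\ce$ holds and $\E(h-F_\bo)^2\le\epsilon$. By \ref{e:mass}, the set $X^*$ has measure at least $1/(2M)$. By Markov's inequality, each test point then fails with probability at most $2M\epsilon/0.16=o(1)$. Hence $\ca$ accepts with probability at least $\frac34-o(1)$.

Suppose next that $\bo$ is uniform, and condition on any $\bxi$ satisfying $\ce$. Each query reads at most one bit of $\bo$. Given the run of $\cl$ and the at most $M^A$ bits that were read, the other bits remain independent and uniform. By \ref{e:mass}, a test point falls in any given $X_y^*$ with probability at most $M^{1-\kappa}=M^{-A-1}$. So with probability $1-o(1)$, the two test points have distinct indices whose bits were not read. By \ref{p:cell}, the two possible values of $F_\bo$ at a test point differ by at least $0.9$, and at most one of them is within $0.4$ of $h$. Hence $\ca$ accepts with probability at most $\frac14+o(1)$. This proves Proposition~\ref{prop:red}. \qed

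\medskip
The circuit $\ca$ knows every parameter of $\hat N$ except the incoming weights of the neurons $[\hat t_\bb]_+$. The theorem therefore holds even if all those parameters are given to the learner.

\section{Discussion}

With label queries and Gaussian inputs, the boundary of efficient learning lies between depths $2$ and $3$, and smoothing the parameters does not move it. Our results also identify the source of the difficulty. Depth $3$ is easy when the first layer reads independent coordinates. It becomes hard when the first layer reads many linear forms of a few coordinates, even if the learner knows that layer.

Several questions remain. First, we do not know whether Theorem~\ref{thm:main} follows from Assumption~\ref{ass:nc0}, or from the assumption of \cite{DSV23}. Second, our smoothed lower bounds use the output activation. Smoothed depth-$3$ networks with a linear output lie between our results and the algorithm of \cite{DG23}. Third, the noise in our lower bounds is a small inverse polynomial, and the condition numbers are large polynomials. By a rotation, Corollary~\ref{cor:easy} covers depth-$3$ networks with a known orthogonal first layer. It would be interesting to know whether a constant condition number is enough.

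\appendix

\section{Missing lemmas for the proof of Theorem~\ref{thm:main}}\label{app:lemmas}

Let $c,k,\alpha,\gamma$ be as in Lemma~\ref{lem:enc}, and put $\beta=(1-\alpha)/2$. Then $\beta k\ge\beta(1-\gamma)k\ge4c^3$. Asymptotic notation is for $n\to\infty$ with these constants fixed. Set
\[
q=n^{c^2},\qquad K=cn,\qquad Q=cK^{c-1}.
\]
For large $n$ we have $k\le K$, and both $KQ$ and $Q^c$ are $o(q)$. For $j\in[K]$, define the linear form
\[
\ell_j(y)=\sum_{i=1}^c j^{\,i-1}y_i .
\]
Its coefficients sum to at most $Q$, so it maps $[q]^c$ into $[Qq]$. Any $c$ of these forms are linearly independent, by the Vandermonde determinant. Thus $c$ of their values determine a point, and two distinct points agree on at most $c-1$ forms.

Choose independent uniformly random tables $R_j:[Qq]\to\{0,\dots,q-1\}$ for $j\in[K]$, and let
\[
Y=\Big\{y\in[q]^c:\ \sum_{j=1}^KR_j(\ell_j(y))\equiv0\pmod q\Big\}.
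\]

\begin{lemma}\label{lem:indep}
For every $T\subseteq[q]^c$ with $|T|\le n$, we have $\Pr[T\subseteq Y]=q^{-|T|}$. Moreover, $|Y|\ge q^{c-1}/2$ with probability $1-o(1)$.
\end{lemma}

\begin{proof}
A point $y\in T$ agrees with other points of $T$ on at most $(c-1)(n-1)<K$ forms. So it reads a table entry that no other point of $T$ reads. Pick one such entry for each point, and condition on all the remaining entries. The $|T|$ sums are then independent and uniform modulo $q$. In particular, $|Y|$ has mean $q^{c-1}$ and variance at most $q^{c-1}$, and Chebyshev's inequality applies.
\end{proof}

The next lemma is the core of the construction. A set that fails to expand is determined by a small fraction of its points, together with a short description. There are too few such sets for any to survive in $Y$.

\begin{lemma}\label{lem:geo}
With probability $1-o(1)$, every $T\subseteq Y$ with $|T|\le n$ satisfies
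\[
\sum_{j=1}^k|\ell_j(T)|\ge(1-\beta)k|T| .
\]
\end{lemma}

\begin{proof}
Say that $y\in T$ \emph{shares} the index $j\in[k]$ if $\ell_j(y)=\ell_j(y')$ for some other $y'\in T$, which we call a partner of $y$. Call a nonempty set \emph{tangled} if each of its points shares at least $\beta k$ indices. Suppose that $Y$ has no tangled subset of size at most $n$. Then every nonempty $T\subseteq Y$ with $|T|\le n$ has a point whose removal lowers $\sum_j|\ell_j(T)|$ by at least $(1-\beta)k$, and the inequality follows by induction.

We now count the tangled sets $T\subseteq[q]^c$ of size $t\le n$. For $y\in T$, assign a partner to each index that $y$ shares. A partner is assigned at most $c-1$ indices. Hence we can select at least $\beta k/c$ distinct partners of $y$, attached to distinct indices. Order $T$ uniformly at random, and call $y$ \emph{free} if fewer than $c$ of its selected partners precede it. The rank of $y$ among itself and these partners is uniform, so
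\[
\Pr[y\text{ is free}]\le\frac{c}{\beta k/c}\le\frac1{4c}.
\]
Therefore some ordering of $T$ has at most $t/(4c)$ free points.

We describe $T$ in this order. There are at most $2^t$ choices for the positions of the free points, and at most $(q^c)^{t/(4c)}=q^{t/4}$ choices for the free points themselves. Every other point is determined by $c$ distinct indices and, for each of them, an earlier point on which that form has the same value. This gives at most $(kn)^c$ choices per point. By Lemma~\ref{lem:indep}, the expected number of tangled subsets of $Y$ of size at most $n$ is at most
\[
\sum_{t=1}^n\big(2\,(kn)^c\,q^{1/4}\cdot q^{-1}\big)^t .
\]
This is $o(1)$, because $q^{3/4}=n^{3c^2/4}\ge n^{3c/2}$.
\end{proof}

Fix tables $R_j$ for which $|Y|\ge q^{c-1}/2$ and the conclusion of Lemma~\ref{lem:geo} holds. We next reduce the number of vertices to $n$. Take $k$ disjoint subsets of $[n]$ of size $\lfloor n/k\rfloor$. For $j\in[k]$, let $H_j$ be an independent uniformly random map from $[Qq]$ to the $j$-th subset. Let $G$ have the hyperedges
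\[
S_y=\big(H_1(\ell_1(y)),\dots,H_k(\ell_k(y))\big),\qquad y\in Y .
\]
There are at most $q^c=n^{c^3}$ of them.

\begin{lemma}\label{lem:exp}
With probability $1-o(1)$, the hypergraph $G$ is $(n^\gamma,\alpha)$-expanding.
\end{lemma}

\begin{proof}
Fix $T\subseteq Y$ of size $t\le n^\gamma$. Its hyperedges read between $(1-\beta)kt$ and $kt$ distinct entries of the tables $H_j$. Expose these entries one at a time. Whatever came before, each repeats an earlier value with probability at most $t/\lfloor n/k\rfloor\le2kn^{\gamma-1}$. If $T$ covers fewer than $\alpha kt=(1-2\beta)kt$ vertices, then there are at least $\beta kt$ repetitions. By a union bound over $T$ and over the positions of the repetitions, the failure probability is at most
\[
\sum_{t\ge1}\Big(n^{c^3}\,2^k\,(2kn^{\gamma-1})^{\beta k}\Big)^t=\sum_{t\ge1}O\big(n^{-3c^3}\big)^t=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:enc}]
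Fix tables $H_j$ for which $G$ is expanding, and let $M=q^4$. The codeword $\bz^y$ consists of $K+c$ one-hot slices:
\[
z_{j,v}=\one[\ell_j(y)=v]\quad(j\in[K],\ v\in[Qq]),\qquad
z'_{i,v}=\one[y_i=v]\quad(i\in[c],\ v\in[q]).
\]
The tests require that every slice sums to $1$, that
\[
\sum_v v\,z_{j,v}-\sum_{i=1}^c j^{\,i-1}\sum_v v\,z'_{i,v}=0\qquad\text{for all }j\in[K],
\]
and that $\sum_{j,v}R_j(v)z_{j,v}\in\{0,q,\dots,Kq\}$. For a Boolean vector, the first two groups of tests say that it encodes a point of $[q]^c$, and the last says that this point is in $Y$. This gives \ref{e:test}. For \ref{e:read}, let $J_j$ be the $j$-th slice and let $H(j,v)=H_j(v)$.

The network $\br$ and the matrix $C$ compute the values $\trap(\ell_j(q\bx)-v)$ and $\trap(qx_i-v)$, using four neurons for each. If $\|q\bx-y\|_\infty\le1/(4Q)$, then $|\ell_j(q\bx)-\ell_j(y)|\le\frac14$ for every $j$, and so $C\br(\bx)=\bz^y$. We take
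\[
X_y=\big\{\bx\in\R^c:\ \|q\bx-y\|_\infty\le1/(8Q)\big\}\subseteq[0,2]^c .
\]
There are $4(KQq+cq)\le q^2$ neurons, and on $[0,2]^c$ each outputs at most $2Qq+1\le q^2$. This gives \ref{e:net}. The number of tests and the magnitudes of all numbers used are at most $q^2$, which gives \ref{e:size}.

On $[0,2]^c$, the Gaussian density lies between a positive constant and $1$. So each $X_y$ has measure at most $(4Qq)^{-c}\le M^{-c/4}$. Their union has measure $\Omega\big(q^{c-1}(Qq)^{-c}\big)=\Omega\big(1/(qQ^c)\big)$, which exceeds $1/M$. This gives \ref{e:mass}.
\end{proof}

\section{Proof of Corollary~\ref{cor:nondeg}}\label{app:cor}

We use \cite[Theorem~3.3]{SST06}: if independent $\mathcal N(0,\tau^2)$ noise is added to the entries of any $d\times d$ matrix, then its smallest singular value is at most $t$ with probability at most $2.35\,t\sqrt d/\tau$.

In Section~\ref{sec:proof} with $L=1$, both hidden weight matrices are $d\times d$. With probability $1-o(1)$, their perturbed versions have smallest singular value at least $\tau/d$, which is $d^{-C_0}$ for an absolute constant $C_0$. On $\ce$, the output weight vector has norm at least $1$, and the network is $(B+1)$-bounded. An efficient learner for networks with these properties therefore succeeds on $\hat N$ with probability at least $\frac34-o(1)$. This success probability and the time bound are all that the proof of Theorem~\ref{thm:main} uses about $\cl$. \qed

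\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

We keep the hypergraph, the boxes and the notation of Appendix~\ref{app:lemmas}, with $M=q^4$. Fix a seed $\bs$, and define on $\R^c$
\begin{align*}
Z(\bx)&=\sum_{j=1}^K\sum_{v\in[Qq]}2^kR_j(v)\trap(\ell_j(q\bx)-v)+\sum_{j=1}^k\sum_{v\in[Qq]}2^{j-1}s_{H_j(v)}\trap(\ell_j(q\bx)-v),\\
\eta_i(\bx)&=\sum_{v\in[q]}\trap\big(2Q(qx_i-v)\big)\in[0,1],\qquad i\in[c].
\end{align*}
Each of these is a linear combination of first-layer neurons.

If all $\eta_i(\bx)$ are positive, then $\|q\bx-y\|_\infty<1/(4Q)$ for a unique $y=y(\bx)\in[q]^c$. In that case $Z(\bx)$ is an integer in $[0,2^kKq]$. Its lowest $k$ bits are the seed bits $s_{H_j(\ell_j(y))}$, and $\lfloor Z(\bx)/2^k\rfloor=\sum_jR_j(\ell_j(y))$. So there is a set $I$ of integers in $[0,2^kKq]$ such that, for these $\bx$,
\[
Z(\bx)\in I\iff y\in Y\text{ and }P(\bs_{S_y})=0 .
\]
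Define
\[
\Delta(t)=\sum_{a\in I}\big[1-|t-(c+1)a-c|\big]_+,
\qquad
\tilde N(\bx)=\sum_{T\subseteq[c]}(-1)^{c-|T|}\,\Delta\Big((c+1)Z(\bx)+\sum_{i\in T}\eta_i(\bx)\Big).
\]
Each summand of $\Delta$ is a combination of three ReLUs. Hence $\tilde N$ is a depth-$3$ network with a linear output. For large $n$, its widths and the magnitudes of its parameters are at most $M$.

If $\eta_i(\bx)=0$ for some $i$, then the terms for $T$ and $T\cup\{i\}$ cancel for every $T\not\ni i$. So $\tilde N(\bx)=0$, whatever the value of $Z(\bx)$. Otherwise $Z(\bx)$ is an integer. For an integer $a$ and $t\in[0,c]$, we have
\[
\Delta((c+1)a+t)=\one[a\in I]\,[t-c+1]_+ ,
\]
so only $T=[c]$ contributes. Let $U(\bx)=[\sum_i\eta_i(\bx)-c+1]_+$ if all $\eta_i(\bx)$ are positive and $y(\bx)\in Y$, and let $U(\bx)=0$ otherwise. We have shown that $\tilde N$ vanishes where $U$ does, and equals $U(\bx)(1-P(\bs_{S_{y(\bx)}}))$ elsewhere. On $X_y$ we have $U(\bx)=1$ and $y(\bx)=y$. The functions $U$ and $y(\cdot)$ are efficiently computable without the seed.

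These are the properties used in Sections~\ref{sec:state} and~\ref{sec:analyze}. Given an efficient learner, take $\epsilon=M^{-2}$, let $M^A$ bound its running time, and set $c=4(A+2)$. The same circuit, with $X_y^*=X_y$ and no perturbation, has advantage at least $\frac12-o(1)$. This contradicts Assumption~\ref{ass:exp} for $\lambda=8c^3$. \qed

\section{Proof of Theorem~\ref{thm:four}}\label{app:four}

Given a learner, take $\kappa$ from Proposition~\ref{prop:red} with $L=2$. Let $c=2\kappa$ and $q=n^c$. Composing the PRG of Assumption~\ref{ass:nc0} with itself a constant number of times gives a PRG with at least $n^{c+1}$ outputs and some constant locality $k_0$. There are only constantly many predicates on $k_0$ bits, so for large $n$ we can keep $q$ outputs that use the same one. This yields a PRG $g:\{0,1\}^n\to\{0,1\}^q$. Let $\nu_1(v),\dots,\nu_{k_0}(v)$ be the distinct positions read by its $v$-th output. We restrict to an infinite set of $n$ for which the common predicate is the same $P_0$.

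\paragraph{The tensor power of $g$.}
View a seed of $q$ bits as an array indexed by $[n]^c$. Apply $g$ to every line along the first axis, then to every line along the second axis, and so on. The result is an array indexed by $Y=[q]^c$. Each of the $c$ stages applies $g$ to polynomially many disjoint lines. A hybrid argument over the lines shows that a stage maps a uniform array to a pseudorandom one. A hybrid argument over the stages then shows that the whole map is a PRG with negligible advantage.

The output at $y\in Y$ reads the $k=k_0^c$ seed positions
\[
\big(\nu_{j_1}(y_1),\dots,\nu_{j_c}(y_c)\big),\qquad j\in[k_0]^c ,
\]
and applies to them a $c$-level tree of copies of $P_0$. So the map is $f_{P,G}$, for a fixed predicate $P$ and a $k$-uniform hypergraph $G$ on the vertex set $[n]^c$.

\paragraph{The encoder.}
Let $M=q^2$. The codeword $\bz^y$ has the coordinates $z'_{i,v}=\one[y_i=v]$ for $i\in[c]$ and $v\in[q]$. For $j\in[k_0]^c$ and $w\in[n]^c$ it also has the coordinate
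\[
z_{j,w}=[\Sigma_{j,w}-c+1]_+,\qquad\text{where}\qquad
\Sigma_{j,w}=\sum_{i=1}^c\ \sum_{v:\ \nu_{j_i}(v)=w_i}z'_{i,v}\in\{0,\dots,c\}.
\]
This coordinate indicates whether the $j$-th member of $S_y$ is $w$, which gives \ref{e:read}. The tests are $\sum_vz'_{i,v}=1$ for all $i$, and $\Sigma_{j,w}-c\,z_{j,w}\in\{0,\dots,c-1\}$ for all $j,w$. On Boolean vectors they force $z_{j,w}=\one[\Sigma_{j,w}=c]$, which gives \ref{e:test}.

Let $X_y=\{\bx:\|q\bx-y\|_\infty\le\frac14\}$. On this box $z'_{i,v}=\trap(qx_i-v)$, a linear combination of first-layer neurons. A second layer therefore outputs $\bz^y$, and we take $C$ to be the identity. All sizes and magnitudes are $O(q)$, which gives \ref{e:net} and \ref{e:size}. Each box has measure at most $q^{-c}=M^{-\kappa}$, and their union has measure $\Omega(1)$, which gives \ref{e:mass}. Proposition~\ref{prop:red} now distinguishes $f_{P,G}$ with constant advantage, a contradiction. \qed

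\section{Proofs of Theorem~\ref{thm:alg} and Corollary~\ref{cor:easy}}\label{app:alg}

Write $f=\phi(g^*)$, where $g^*=\sum_j\psi_j(u_j)$ and $u_j(\bx)=\sum_i\chi_{j,i}(x_i)$. We first show that $g^*$ is a combination of product functions with polynomial total weight. We then use queries to detect correlation with any product function, and boost. We may assume that $\epsilon\le1$. ``Polynomial'' means $\poly(d,m,B,1/\epsilon)$.

\subsection{Reducing to product functions on a finite domain}

For an integer $R$, let $\pi$ clamp each coordinate to $[-R,R]$ and round it to the nearest multiple of $1/R$. Then $\E_\cd\|\bx-\pi(\bx)\|_2^2\le d(B^4+1)/R^2$. The function $f$ is $mB^2\sqrt d$-Lipschitz, so a polynomial $R$ ensures that $\E_\cd(f-f\circ\pi)^2\le\epsilon/8$.

On $[-R,R]^d$ we have $|u_j|\le R'$, where $R'=dB(R+1)$. Extend the restriction of $\psi_j$ to $[-R',R']$ by reflection to a $B$-Lipschitz function of period $4R'$. By Parseval's identity for its derivative, its Fourier coefficients $a_t$ satisfy $\sum_tt^2|a_t|^2=O(BR')^2$. By Cauchy--Schwarz, and since $|a_0|=O(BR')$, we get $\sum_t|a_t|=O(BR')$. For every real $\omega$,
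\[
e^{\mathrm i\omega u_j(\bx)}=\prod_{i=1}^de^{\mathrm i\omega\chi_{j,i}(x_i)} .
\]
Call $\prod_i\varphi_i(x_i)$ a \emph{product function} if each $\varphi_i$ is complex-valued of modulus $1$. We conclude that on $[-R,R]^d$, the function $g^*$ is a combination of product functions whose coefficients have total absolute value at most a known polynomial $\Lambda\ge1$. Enlarge $\Lambda$ so that also $|f|\le\Lambda$ there, and clip the values of $\phi$ to $[-\Lambda,\Lambda]$. The clipped $\phi$ is still nondecreasing and $1$-Lipschitz, and $f=\phi(g^*)$ still holds on $[-R,R]^d$.

Each coordinate of $\pi(\bx)$ takes at most $2R^2+1$ values. Let $\mu=\mu_1\times\dots\times\mu_d$ be the product of their empirical distributions on a polynomial sample. With probability at least $0.9$, it is within total variation distance $\epsilon/(64\Lambda^2)$ of the law of $\pi(\bx)$. From now on, norms and inner products are those of $L^2(\mu)$. It suffices to find $g$ with
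\begin{equation}\label{eq:goal}
\|f-\phi(g)\|^2\le\epsilon',\qquad\text{where }\epsilon'=\epsilon/16 .
\end{equation}
Indeed, extend $g$ by zero outside the support of $\mu$. Under the law of $\pi(\bx)$, the squared error of $\phi(g)$ is at most $\epsilon/8$. So $h=\phi\circ g\circ\pi$ has squared error at most $2(\epsilon/8+\epsilon/8)\le\epsilon$ under $\cd$.

For a real function $r$, let $\|r\|_\otimes$ be the supremum of $|\ip{r,\varphi}|$ over product functions $\varphi$. The expansion of $g^*$ gives
\begin{equation}\label{eq:dual}
|\ip{r,g^*}|\le\Lambda\|r\|_\otimes .
\end{equation}

\subsection{Finding a correlated function}

\begin{lemma}\label{lem:search}
Let $\theta,\rho\in(0,1)$, and suppose we can query a function $r$ with $|r|\le2\Lambda$. In time $\poly(d,R,\Lambda,1/\theta,1/\rho)$ we can construct a real function $v$ with $\|v\|\le1$ such that, with probability at least $1-\rho$,
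\[
\ip{r,v}\ge\|r\|_\otimes-\theta .
\]
The function $v$ can be evaluated within the same time bound, without queries.
\end{lemma}

\begin{proof}
Let $\delta=\theta/(2d+2)$. We construct subspaces $V_i\subseteq L^2(\mu_1\times\dots\times\mu_i)$ with explicit orthonormal bases, starting from $V_0=\R$. Given $V_{i-1}$, let $W_i=V_{i-1}\otimes L^2(\mu_i)$. As $\mu_i$ is known, we have an orthonormal basis of $W_i$. Define on $W_i$ the bilinear form
\[
\Gamma_i(a,a')=\E\big[r(\bx_{\le i},\bx_{>i})\,a(\bx_{\le i})\cdot r(\bx'_{\le i},\bx_{>i})\,a'(\bx'_{\le i})\big],
\]
where $\bx,\bx'\sim\mu$ are independent. We have $\Gamma_i(a,a)=\E_{\bx_{>i}}\ip{r(\cdot,\bx_{>i}),a}^2$. So $\Gamma_i$ is positive semidefinite, and by Bessel's inequality its trace is at most $\|r\|^2\le4\Lambda^2$.

The random variable in the definition of $\Gamma_i$ can be sampled with two queries that share a suffix. For basis functions $a,a'$, its second moment is at most $16\Lambda^4$. By Chebyshev's inequality, polynomially many samples give a symmetric estimate of $\Gamma_i$ with error at most $\delta^2$ in operator norm, except with probability $\rho/(d+1)$. Let $V_i$ be spanned by the eigenvectors of this estimate with eigenvalue at least $2\delta^2$.

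Assume that the estimates are accurate. Then $\Gamma_i(a,a)\ge\delta^2\|a\|^2$ on $V_i$, and the trace bound gives $\dim V_i\le4\Lambda^2/\delta^2$. (If this bound ever fails, we stop and output $0$.) On the orthogonal complement $W_i\ominus V_i$ we have $\Gamma_i(a,a)\le3\delta^2\|a\|^2$.

Let $\Pi_i$ be the orthogonal projection onto $V_i\otimes L^2(\mu_{i+1}\times\dots\times\mu_d)$, so that $\Pi_0$ is the identity. Write a product function as $\varphi=a\otimes b$, where $a$ depends on the first $i$ coordinates and $\|a\|=\|b\|=1$. Then $(\Pi_{i-1}-\Pi_i)\varphi=a'\otimes b$, where $a'$ is the projection of $a$ onto the complexification of $W_i\ominus V_i$. By Cauchy--Schwarz in $\bx_{>i}$,
\[
|\ip{r,a'\otimes b}|^2\le\Gamma_i(\operatorname{Re}a',\operatorname{Re}a')+\Gamma_i(\operatorname{Im}a',\operatorname{Im}a')\le3\delta^2 .
\]
Summing over $i$ gives $|\ip{r,\varphi}-\ip{\Pi_dr,\varphi}|\le2d\delta$ for every product function $\varphi$. Hence $\|\Pi_dr\|\ge\|r\|_\otimes-2d\delta$.

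Finally, estimate the coefficients of $\Pi_dr$ in the basis of $V_d$ to Euclidean error $\delta$, again with failure probability $\rho/(d+1)$. Let $v$ be the normalized estimate, or $0$ if the estimate vanishes. Then
\[
\ip{r,v}\ge\|\Pi_dr\|-2\delta\ge\|r\|_\otimes-\theta .
\]
At any point, the values of the basis of $V_i$ are obtained from those of $V_{i-1}$ by a stored matrix that depends on $x_i$. So $v$ is evaluated by $d$ matrix-vector products.
\end{proof}

\subsection{Boosting}

Let $\Phi$ be an antiderivative of $\phi$, and define the potential
\[
J(g)=\E_\mu\big[\Phi(g)-\Phi(g^*)-\phi(g^*)(g-g^*)\big].
\]
Write $r=f-\phi(g)$. Since $\phi$ is nondecreasing and $1$-Lipschitz, we have $J\ge0$, $J(0)\le\Lambda^2/2$, and
\begin{equation}\label{eq:smooth}
J(g+w)\le J(g)-\ip{r,w}+\tfrac12\|w\|^2\qquad\text{for all }w .
\end{equation}
For the same reason, $r^2\le r\,(g^*-g)$ pointwise. With \eqref{eq:dual}, this gives
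\begin{equation}\label{eq:res}
\|r\|^2\le\Lambda\|r\|_\otimes-\ip{r,g}.
\end{equation}

Set $\theta=\epsilon'/(8\Lambda)$ and $\Theta=\Lambda^2/\theta$. Start from $g=0$ and repeat the following.
\begin{enumerate}
\item Apply Lemma~\ref{lem:search} to $r$ to obtain $v$, and estimate $\ip{r,v}$ to within $\theta$. If the estimate is at least $2\theta$, replace $g$ by $g+\theta v$.
\item Otherwise, estimate $-\ip{r,g}$ to within $\epsilon'/8$. If this estimate is at least $\epsilon'/4$, replace $g$ by $\big(1-\frac{\epsilon'}{8\Theta^2}\big)g$.
\item If neither update applies, return $g$.
\end{enumerate}

Assume that all calls and estimates succeed. By \eqref{eq:smooth}, an update of the first kind lowers $J$ by at least $\theta^2/2$. As long as $\|g\|\le\Theta$, an update of the second kind lowers $J$ by at least $\epsilon'^2/(128\Theta^2)$ and does not increase $\|g\|$. By induction, there are at most $\Lambda^2/\theta^2$ updates of the first kind, and $\|g\|\le\Theta$ throughout. So the number of rounds is bounded by a known polynomial, after which we stop in any case. When the algorithm returns, we have $\|r\|_\otimes\le4\theta$ and $-\ip{r,g}\le3\epsilon'/8$. Now \eqref{eq:res} gives \eqref{eq:goal}.

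At all times, $g$ is a linear combination of polynomially many functions returned by Lemma~\ref{lem:search}. So it can be evaluated in polynomial time without queries, and a query to $r$ costs one query to $f$. The estimated quantities are means of variables with second moment at most $4\Lambda^2\Theta^2$. Polynomially many samples therefore make the total failure probability at most $0.1$. This proves Theorem~\ref{thm:alg}. \qed

\subsection{Proof of Corollary~\ref{cor:easy}}

For (a), let the $\chi_{j,i}$ be linear, let $\psi_j(t)=a_j[t+b_j]_+$, and absorb the output bias into $\psi_1$. Let $\phi$ be the ReLU or the identity. For (b), do the same for the last two layers, and let $\chi_{j,i}$ be the total contribution to the $j$-th second-layer neuron of the first-layer neurons that read $x_i$. In both cases, the Lipschitz constants and the values at $0$ are $\poly(p,B)$.

For (c), note that $\one[t\ge0]=\min\{1,[t+1]_+\}$ for integers $t$. Replacing every gate by this nondecreasing $1$-Lipschitz function puts the circuit in the form \eqref{eq:form}. The algorithm queries only points in the support of $\mu$, which lies in $\{0,1\}^d$. Thresholding its hypothesis at $\frac12$ gives classification error at most $4\epsilon$. \qed

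\end{document}
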